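# Sharp oracle inequalities for linear estimators in inverse problems without linear identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechar (2009) proved an oracle inequality for selecting among arbitrary linear estimators of $\beta$ in the Gaussian model $y=X\beta+Rz$. It requires a known matrix $\mathcal K$ with $\beta=\mathcal KX\beta$, and he asked whether this is necessary. We show that it is not: it suffices to be able to estimate each single linear functional of $\beta$, by any method. Under this condition we obtain an oracle inequality with leading constant one, in deviation and in expectation, with no restriction on the matrices of the estimators. At high confidence the remainder is optimal, up to universal constants, for every design and every convex class of signals. Among convex aggregates it is also optimal for every bounded star-shaped class. The result covers sparse regression with $n\ll p$, where no matrix $\mathcal K$ exists even approximately.

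## Summary of the main results

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive universal constants. Sets and maps are Borel, and estimators may be randomized.

Let $\hat\beta_1,\dots,\hat\beta_M$ be affine estimators, with weights $L_m$ such that $\sum_m e^{-L_m}\le1$. Suppose that for each unit vector $e$ one can estimate $\langle e,\beta\rangle$ with bias at most $b$ and sub-Gaussian fluctuations of size $\tau$. Theorem 1 gives a convex combination $\tilde\beta$ of the estimators such that

$$
\mathbb E\|\tilde\beta-\beta\|^2\le \mathbb E\min_m\big\{\|\hat\beta_m-\beta\|^2+160\,\tau^2L_m\big\}+40\,\mathbb E b^2 .
$$

It also gives a deviation bound, and a selection rule with leading constant arbitrarily close to one.

Theorem 2 is the converse. At confidence $1-\delta$ with $\delta\le 1/M$, the best remainder for convex aggregates is of the order of the squared error in estimating the hardest single linear functional. Theorem 3 finds the best remainder in expectation, within a factor $\log\log M$, on every symmetric convex body. When $\mathcal K$ does exist, Proposition 1 gives a bound smaller than Bechar's for all values of his tuning parameters.

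## 1. Introduction

We observe

$$
y=X\beta+Rz,\qquad z\sim N(0,I_n), \tag{1.1}
$$

where $X\in\mathbb R^{n\times p}$ and $R\in\mathbb R^{n\times n}$ are known. The loss is $\|\hat\beta-\beta\|^2$. To compare two estimators one must estimate $\langle\hat\beta_j-\hat\beta_k,\beta\rangle$. This is hard for two reasons: the direction $\hat\beta_j-\hat\beta_k$ depends on the data, and it may have a component in the kernel of $X$.

Bechar [2], following Birgé and Massart [5], removes the second difficulty by assuming $\beta=\mathcal KX\beta$. Then $\mathcal Ky$ is an unbiased observation of $\beta$. The later sharp inequalities for aggregating affine estimators also start from an unbiased observation of the target. These include Leung and Barron [16], Dalalyan and Salmon [7], Dai, Rigollet, Xia and Zhang [6] and, for projection estimators in inverse problems, Abramovich, De Canditiis and Pensky [1].

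The reference result for arbitrary matrices is Bellec's [3, Theorem 2.1]. For direct observations with noise level $\sigma$, it has leading constant one and remainder $30\varphi^2\sigma^2(x+2\log M)$ with probability $1-e^{-x}$. Here $\varphi\ge1$ bounds half the operator norms of the differences between the matrices. Peng [19] recently treated convex and linear aggregation in the same direct model.

A second line of work compares candidates by pairwise tests; see Birgé [4] and Goldenshluger [11]. The closest to our setting is Juditsky and Nemirovski [14], who allow indirect observations of signals in unions of convex sets. Their candidates are fixed points, or are computed from a separate sample. With a single observation (1.1), splitting the data inflates the variance of every candidate, so the leading constant one is lost.

We handle both difficulties together. The main new tool is Lemma 1, which turns any estimator of fixed linear functionals into an estimator of $\langle u(y),\beta\rangle$ for an arbitrary affine map $u$.

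Section 2 states the condition and Section 3 the main theorem. Section 4 shows how to verify the condition and why it is necessary. Section 5 treats an example. The longer proofs are in the appendix.

## 2. Collection of estimators and reconstructors

The candidates are

$$
\hat\beta_m=\Psi_my+c_m,\qquad m\in\mathcal M=\{1,\dots,M\},
$$

with arbitrary deterministic $\Psi_m\in\mathbb R^{p\times n}$ and $c_m\in\mathbb R^p$. The collections in [2] have $c_m=0$. We fix weights with $\sum_me^{-L_m}\le1$.

Let $y'$ denote a vector distributed as $X\beta+\sqrt2Rz$. A *reconstructor* is a real function $T(e,y')$ of a unit vector $e\in\mathbb R^p$ and of $y'$. We extend it by $T(v,\cdot)=\|v\|\,T(v/\|v\|,\cdot)$ and $T(0,\cdot)=0$.

**Condition (F).** The reconstructor $T$ satisfies (F) at $\beta$, with a number $\tau>0$ and a function $b:\mathbb R^n\to[0,\infty)$, if for every unit $e$ and every real $\lambda$,

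$$
\mathbb E\exp\Big\{\lambda\big(T(e,y')-\langle e,\beta\rangle\big)-|\lambda|\,b(y')\Big\}\le e^{\lambda^2\tau^2}.
$$

The function $b$ may depend on $\beta$ but not on $e$, and the statistician need not know it. No linearity or continuity of $T$ is required. In particular, the numbers $T(e,y')$ need not be the inner products of $e$ with one estimate of $\beta$.

Linear identifiability is the special case $T(e,y')=\langle e,\mathcal Ky'\rangle$, $b=0$, $\tau\ge\|\mathcal KR\|_{\rm op}$.

## 3. Data-driven selection and aggregation

### 3.1 The procedures and the main theorem

Draw $z'\sim N(0,I_n)$ independently of $y$, and put $y^\pm=y\pm Rz'$. These are two independent copies of $y'$. This randomization is classical [18], and antithetic versions of it are used for risk estimation in [17].

Fix $\theta\in(0,1/2]$ and put $\kappa=40\tau^2/\theta$. For each pair $j<k$ let

$$
u=\hat\beta_j-\hat\beta_k,\qquad D=(\Psi_j-\Psi_k)R,\qquad u^\pm=u\pm D\Pi z',
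$$

where $\Pi$ is the orthogonal projector onto the eigenvectors of $D^TD$ with eigenvalue at most $80\tau^2/(3\theta^2)$. We estimate $\langle u,\beta\rangle$ and the difference of the two losses by

$$
\Lambda_{jk}=\tfrac12\big\{T(u^+,y^-)+T(u^-,y^+)\big\},\qquad
\Delta_{jk}=\|\hat\beta_j\|^2-\|\hat\beta_k\|^2-2\Lambda_{jk}.
$$

Set $\Delta_{kj}=-\Delta_{jk}$, $\Delta_{jj}=0$ and $d_{jk}=\|\hat\beta_j-\hat\beta_k\|$. The candidates themselves are always computed from the full observation $y$.

The *selected model* $\tilde m$ minimizes

$$
\mathrm{Crit}(j)=\max_k\big\{\Delta_{jk}-\theta d_{jk}^2+\kappa L_j-3\kappa L_k\big\}.
$$

The *aggregate* is $\tilde\beta=\sum_j\tilde w_j\hat\beta_j$, where $\tilde w$ minimizes $\max_kH_k(w)$ over probability vectors $w$, and

$$
H_k(w)=\sum_jw_j\Big\{\Delta_{jk}+\kappa(L_j-L_k)+\tfrac12d_{jk}^2\Big\}-\tfrac12\sum_{i,j}w_iw_jd_{ij}^2 .
$$

This is a convex program. Its quadratic terms come from $Q$-aggregation [3, 6]. The pairwise form is needed because $\Delta_{jk}$ is in general not a difference of two scores.

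**Theorem 1.** *Assume (1.1) and (F), and put $\bar b^2=\frac12\{b(y^+)^2+b(y^-)^2\}$. For each $\theta$ there is a random variable $Z$ with $\mathbb Ee^Z\le1$ such that, with*

$$
\rho_m=160\,\tau^2L_m+80\,\tau^2Z+40\,\bar b^2,
$$

*the following hold almost surely.*

*(i) For $\theta=1/2$,*

$$
\|\tilde\beta-\beta\|^2\le\min_m\big\{\|\hat\beta_m-\beta\|^2+\rho_m\big\}.
$$

*(ii) For $0<\theta<1/4$,*

$$
(1-4\theta)\|\hat\beta_{\tilde m}-\beta\|^2\le\min_m\big\{(1+4\theta)\|\hat\beta_m-\beta\|^2+\rho_m/\theta\big\}.
$$

The proof is in Appendix 1. Since $\mathbb EZ\le0$ and $\mathbb P(Z>x)\le e^{-x}$, the theorem gives both risk and deviation bounds.

### 3.2 The regression framework

For the prediction loss, apply the theorem to the target $X\beta$, the identity design and the candidates $X\hat\beta_m$. Condition (F) holds for every $\beta$ with $T(e,y')=\langle e,y'\rangle$, $b=0$ and $\tau=\|R\|_{\rm op}$. For white noise this gives Bellec's inequality with the universal constant $80$ in place of $30\varphi^2$.

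### 3.3 Comments on the identifiable case

The constants of Theorem 1 pay for the generality of $T$. When $T$ is linear they can be reduced.

**Proposition 1.** *Given $\mathcal K$ with $\tau=\|\mathcal KR\|_{\rm op}>0$, there is a non-randomized convex aggregate such that, whenever $\beta=\mathcal KX\beta$,*

$$
\mathbb E\|\tilde\beta-\beta\|^2\le\min_m\big\{\mathbb E\|\hat\beta_m-\beta\|^2+8\tau^2L_m\big\}.
$$

The proof is in Appendix 3. To compare with Theorem 1 of [2], we use its notation, writing $\vartheta$ for its parameter $\theta$. The identity

$$
R^T\mathcal K^T\mathcal KR=\vartheta\mathcal A_m+R^T(\vartheta\Psi_m-\mathcal K)^T(\vartheta\Psi_m-\mathcal K)R
$$

gives $r_m^*/\vartheta+s_m^+\ge\tau^2/\vartheta$. Also $\vartheta(1-\vartheta)\le1/4$. So for every penalty and all parameter values, the risk bound of [2] is at least

$$
\min_m\big\{\mathbb E\|\hat\beta_m-\beta\|^2+8\tau^2L_m\big\}+8\tau^2\sqrt{2\Sigma},\qquad \Sigma=\sum_me^{-L_m}.
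$$

Proposition 1 with the weights $L_m+\log\Sigma$ replaces $\sqrt{2\Sigma}$ by the smaller number $\log\Sigma$.

## 4. The identifiability condition

In this section $R$ is invertible. After replacing $(y,X)$ by $(R^{-1}y,R^{-1}X)$ we take $R=I_n$.

We use the Kneser–Fan minimax theorem several times. For a convex–concave function on a product of convex sets, infimum and supremum may be exchanged if one set is compact and the function is continuous in that variable.

### 4.1 A sufficient condition

**Proposition 2.** *Let $\phi:\mathbb R^p\to[0,\infty]$ be convex and even, with $\phi(0)<\infty$, and suppose that*

$$
\|v\|\le\tau\|Xv\|+\phi(v)\qquad\text{for all }v. \tag{4.1}
$$

*Let $\beta_0(y')$ be any pilot estimator. There is a reconstructor that satisfies (F), with this $\tau$ and with $b(y')=\phi(\beta_0(y')-\beta)$, at every $\beta$ for which this function is finite.*

*Proof.* For a unit vector $e$, the minimax theorem and (4.1) give

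$$
\min_{\|h\|\le\tau}\ \sup_{\phi(v)<\infty}\big\{\langle e-X^Th,v\rangle-\phi(v)\big\}
=\sup_{\phi(v)<\infty}\big\{\langle e,v\rangle-\tau\|Xv\|-\phi(v)\big\}\le0 .
$$

Hence some $h$ with $\|h\|\le\tau$ satisfies $|\langle e-X^Th,v\rangle|\le\phi(v)$ for all $v$. The set of such pairs $(e,h)$ is compact, so there is a Borel choice $h_e$. Put

$$
T(e,y')=\langle e,\beta_0\rangle+\langle h_e,y'-X\beta_0\rangle .
$$

Its error is $\langle e-X^Th_e,\beta_0-\beta\rangle+\langle h_e,y'-X\beta\rangle$. The first term is at most $b(y')$ in absolute value. The second is a centred Gaussian with variance at most $2\tau^2$. ∎

This $T$ is the familiar debiased estimator [12, 15, 21]. With a constant pilot it is an affine estimator of the kind studied by Donoho [8].

### 4.2 Necessity and optimal remainders

Let $B\subset\mathbb R^p$ be a known non-empty class of signals. Define $\mathcal P_{\rm all}(B,M,\delta)$ as the infimum of the $\rho\ge0$ such that every collection of at most $M$ affine estimators admits an estimator $\tilde\beta$ with

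$$
\sup_{\beta\in B}\mathbb P\Big(\|\tilde\beta-\beta\|^2>\min_m\|\hat\beta_m-\beta\|^2+\rho\Big)\le\delta .
$$

Define $\mathcal P_{\rm conv}$ in the same way, with $\tilde\beta$ required to lie in the convex hull of the candidates.

Let $r(B,\delta)$ be the infimum of the $r$ such that, for every unit $e$, some estimator of $\langle e,\beta\rangle$ based on $y$ has error at most $r$ with probability at least $1-\delta$, uniformly on $B$. Finally let

$$
\omega(t)=\sup\big\{\|v\|:\ v\in B-B,\ \|Xv\|\le t\big\}.
$$

**Theorem 2.** *Let $M\ge2$, $0<\delta<1/16$ and $x=\log(1/\delta)$.*

*(i) If $B$ is convex, then*

$$
\tfrac14\,\omega(\sqrt x)^2\le\mathcal P_{\rm all}\le\mathcal P_{\rm conv}\le120\,\omega\big(\sqrt{x+2\log M}\big)^2 .
$$

*(ii) If $B$ is bounded and star-shaped, then*

$$
c\,r(B,\delta)^2\le\mathcal P_{\rm conv}\le C\,r(B,\delta)^2\Big(1+\frac{\log M}{x}\Big).
$$

The proof is in Appendix 4. When $\delta\le1/M$, the bounds match up to universal factors in both parts. For (i) this uses $\omega(at)\le a\,\omega(t)$ for $a\ge1$.

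In particular, a convex class admits a finite remainder if and only if $\omega(1)<\infty$. For a linear subspace $B$ this is exactly linear identifiability. For other classes it is much weaker.

For the risk, define

$$
\mathcal P_{\rm risk}(B,M)=\sup_{\text{collections}}\ \inf_{\tilde\beta}\ \sup_{\beta\in B}\Big\{\mathbb E\|\tilde\beta-\beta\|^2-\min_m\mathbb E\|\hat\beta_m-\beta\|^2\Big\}.
$$

Let $\mathcal R_M$ be the supremum of the quadratic Bayes risks over priors on $B$ with at most $M$ atoms. It measures the hardest $M$-point subproblem.

**Theorem 3.** *If $B$ is compact, convex and symmetric, and $M\ge2$, then*

$$
\mathcal R_M\le\mathcal P_{\rm risk}(B,M)\le C\,\mathcal R_M\log\log(8M).
$$

The proof is in Appendix 5.

## 5. A worked example with $n\ll p$

Let $R=\sigma I_n$, let $n<p$, and let $X$ have independent $N(0,1)$ entries. By Raskutti, Wainwright and Yu [20, Theorem 1], with probability at least $1-Ce^{-cn}$,

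$$
\|v\|\le\frac4{\sqrt n}\|Xv\|+36\sqrt{\frac{\log p}n}\,\|v\|_1\qquad\text{for all }v. \tag{5.1}
$$

Fix such an $X$. Theorem 1 and Proposition 2 give, for every collection, every pilot and **every** $\beta\in\mathbb R^p$,

$$
\mathbb E\|\tilde\beta-\beta\|^2\le\min_m\Big\{\mathbb E\|\hat\beta_m-\beta\|^2+C\frac{\sigma^2L_m}n\Big\}+C\frac{\log p}n\,\mathbb E\|\beta_0(y')-\beta\|_1^2 . \tag{5.2}
$$

**Signals with small $\ell_1$ norm.** With $\beta_0=0$ the last term is $C\|\beta\|_1^2\log p/n$, and $\|\beta\|_1$ need not be known. By the Garnaev–Gluskin theorem [10], $\ker X$ contains a vector with $\|v\|_1=1$ and $\|v\|^2\ge c\min\{1,\log(ep/n)/n\}$. The signals $\pm v$ cannot be distinguished. Taking them as the two candidates shows that this term has the optimal order when $n^2\le p\le e^n$.

**Sparse signals.** Suppose $\beta$ has at most $s$ non-zero coordinates, with $36\sqrt{2s\log p/n}\le1/2$. Let $\beta_0$ be least squares over $s$-sparse vectors, and put $v=\beta_0-\beta$. Then (5.1) gives

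$$
\|v\|_1^2\le2s\|v\|^2\le128\,s\|Xv\|^2/n .
$$

By the definition of $\beta_0$, $\|Xv\|$ is at most twice the largest norm of a projection of the noise onto $2s$ columns of $X$. A union bound gives $\mathbb E\|Xv\|^2\le C\sigma^2s\log p$. The remainder in (5.2) is therefore at most

$$
C\sigma^2\Big\{\frac{L_m}n+\Big(\frac{s\log p}n\Big)^2\Big\}.
$$

When $s\log p\le\sqrt n$ this is $C\sigma^2(L_m+1)/n$, as for an orthogonal design of full rank.

**No linear reconstructor achieves this.** For any $\mathcal K$, the matrix $I_p-\mathcal KX$ is the identity on $\ker X$, so its squared Frobenius norm is at least $p-n$. Hence some coordinate vector $\beta$ has $\|\mathcal KX\beta-\beta\|^2\ge1-n/p$.

Take two linear candidates: $\mathcal Ky$, and least squares on that coordinate. The criterion of [2] equals $\|\hat\beta_m-\mathcal Ky\|^2+\mathrm{pen}(m)$ up to a term free of $m$. Let $\sigma\to0$, with any penalty that tends to zero. The criterion selects $\mathcal Ky$ with probability tending to one, so its limiting excess risk is at least $1-n/p$. The sparse bound above tends to zero.

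## 6. Conclusion

Linear identifiability can be replaced by the estimability of single linear functionals, with leading constant one and no assumption on the matrices $\Psi_m$. We end with the limits of the results.

- *Are the lower bounds valid for strictly linear collections?* They use constant candidates, which are affine but not linear. A converse for linear collections cannot hold for every design: if $X=0$, the zero estimator has no larger risk than any linear one.
- *Is the factor $\log\log M$ in Theorem 3 necessary?* We do not know.
- *Is the procedure computable?* Given $T$, it needs $O(M^2)$ singular value decompositions and evaluations of $T$, and one convex program. We make no such claim for the sparse pilot or for the reconstructors of Theorems 2(ii) and 3.
- *Can $R$ be unknown?* The randomization uses $R$, and we do not treat that case.

## 7. Appendix section

### Appendix 1: Proof of the main theorem

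Write $\ell_j=\|\hat\beta_j-\beta\|^2$.

**Step 1: one comparison.** Put $\lambda=4/\kappa=\theta/(10\tau^2)$ and $a=\frac54\lambda^2\tau^2=\theta^2/(80\tau^2)$. For either sign let

$$
G(v,y')=\pm\lambda\big(T(v,y')-\langle v,\beta\rangle\big)-a\|v\|^2-b(y')^2/\tau^2 .
$$

We have $\lambda\|v\|b\le\frac14\lambda^2\tau^2\|v\|^2+b^2/\tau^2$. So (F), applied with $\pm\lambda\|v\|$, gives $\mathbb Ee^{G(v,y')}\le1$ for every fixed $v$.

The threshold defining $\Pi$ equals $1/(3a)$, so Lemma 1 below applies. Since $u^++u^-=2u$, it gives

$$
\mathbb E\exp\Big\{\pm\frac\lambda2\big(\Lambda_{jk}-\langle u,\beta\rangle\big)-2a\|u\|^2-\frac{\bar b^2}{2\tau^2}\Big\}\le1 .
$$

Now $\ell_j-\ell_k-\Delta_{jk}=2(\Lambda_{jk}-\langle u,\beta\rangle)$, $2a\kappa=\theta$ and $\kappa/(2\tau^2)=20/\theta$. Therefore the variables

$$
\Gamma_{jk}=\kappa^{-1}\big\{\ell_j-\ell_k-\Delta_{jk}-\theta d_{jk}^2-20\bar b^2/\theta\big\}
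$$

satisfy $\mathbb Ee^{\Gamma_{jk}}\le1$ for all ordered pairs. The case $j=k$ is trivial.

Put $Z=\log\sum_{j,k}e^{\Gamma_{jk}-L_j-L_k}$ and $\Xi=\kappa Z+20\bar b^2/\theta$. Then $\mathbb Ee^Z\le1$, and for all $j,k$,

$$
\ell_j-\ell_k\le\Delta_{jk}+\theta d_{jk}^2+\kappa(L_j+L_k)+\Xi . \tag{7.1}
$$

**Step 2: aggregation.** Let $\theta=1/2$ and $\hat\beta_w=\sum_jw_j\hat\beta_j$. On the simplex,

$$
\tfrac12\sum_{i,j}w_iw_jd_{ij}^2=\sum_jw_j\ell_j-\|\hat\beta_w-\beta\|^2 . \tag{7.2}
$$

This is concave in $w$, so each $H_k$ is convex. Antisymmetry of $\Delta$ gives $\sum_kq_kH_k(q)=0$ for every probability vector $q$. By the minimax theorem,

$$
\max_kH_k(\tilde w)=\max_q\min_w\sum_kq_kH_k(w)\le0 .
$$

Average (7.1) over $j$ with weights $\tilde w_j$ and use (7.2). For every $k$,

$$
\|\tilde\beta-\beta\|^2-\ell_k\le H_k(\tilde w)+2\kappa L_k+\Xi\le\rho_k .
$$

This proves (i).

**Step 3: selection.** Let $m^*$ minimize $\ell_m+2\kappa L_m$. Inequality (7.1) for the pair $(k,m^*)$ gives

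$$
\Delta_{m^*k}-\theta d_{m^*k}^2+\kappa L_{m^*}-3\kappa L_k\le(\ell_{m^*}+2\kappa L_{m^*})-(\ell_k+2\kappa L_k)+\Xi\le\Xi .
$$

Hence $\mathrm{Crit}(\tilde m)\le\mathrm{Crit}(m^*)\le\Xi$. Combining this with (7.1) for $(\tilde m,k)$ gives

$$
\ell_{\tilde m}-\ell_k\le2\theta d_{\tilde mk}^2+4\kappa L_k+2\Xi=2\theta d_{\tilde mk}^2+\rho_k/\theta .
$$

Since $d_{\tilde mk}^2\le2\ell_{\tilde m}+2\ell_k$, (ii) follows. ∎

### Appendix 2: An exponential inequality for data-dependent directions

**Lemma 1.** *Let $u=u^\circ+Dz$, with $u^\circ\in\mathbb R^p$ and $D\in\mathbb R^{p\times n}$ deterministic, and let $a>0$. Let $\Pi$ project onto the eigenvectors of $D^TD$ with eigenvalue at most $1/(3a)$, and put $u^\pm=u\pm D\Pi z'$. If $\mathbb Ee^{G(v,y')}\le1$ for every fixed $v\in\mathbb R^p$, then*

$$
\mathbb E\exp\Big\{\tfrac14\big[G(u^+,y^-)+G(u^-,y^+)\big]+\tfrac a4\big(\|u^+\|^2+\|u^-\|^2\big)-2a\|u\|^2\Big\}\le1 .
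$$

The randomization makes the low-variance part of $u^+$ independent of $y^-$. The high-variance part stays dependent, but it has a small conditional density, and that is enough.

*Proof.* Let $\mathcal V$ be the range of $D(I-\Pi)$ and $d$ its dimension. Since $(I-\Pi)D^TD\Pi=0$, the range of $D\Pi$ is orthogonal to $\mathcal V$. The components of $u$ in $\mathcal V$ and $\mathcal V^\perp$ are therefore

$$
u_1=\mu_1+D(I-\Pi)z,\qquad u_0=\mu_0+D\Pi z,
$$

with $\mu_0,\mu_1$ deterministic. The vectors $z^\pm=z\pm z'$ are independent $N(0,2I_n)$, and

$$
y^-=X\beta+Rz^-,\qquad u^+=u_1+\mu_0+D\Pi z^+,\qquad u_1=\mu_1+\tfrac12D(I-\Pi)(z^++z^-).
$$

Given $(z^-,\Pi z^+)$, the vector $u_1$ is Gaussian on $\mathcal V$ with covariance $\frac12D(I-\Pi)D^T$. The eigenvalues of this matrix on $\mathcal V$ exceed $1/(6a)$. So the conditional density of $u_1$ is at most $(3a/\pi)^{d/2}$, and

$$
\mathbb Ee^{G(u^+,y^-)-3a\|u_1\|^2}\le\int_{\mathcal V}\Big(\frac{3a}\pi\Big)^{d/2}e^{-3a\|v\|^2}\,\mathbb Ee^{G(v+\mu_0+D\Pi z^+,\,y^-)}\,dv\le1 . \tag{7.3}
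$$

The last step uses the independence of $\Pi z^+$ and $y^-$. If $d=0$ the integral is simply omitted. Replacing $z'$ by $-z'$ gives the same bound for $G(u^-,y^+)$.

Next, let $t_i\in[0,1/3]$ be the eigenvalues of $a\Pi D^TD\Pi$. For a real Gaussian $\xi$ with any mean, $\mathbb Ee^{-3a\xi^2}\le(1+6a\operatorname{Var}\xi)^{-1/2}$. Since $z$ and $z'$ are independent,

$$
\mathbb Ee^{a\|D\Pi z'\|^2-3a\|u_0\|^2}\le\prod_i\big[(1-2t_i)(1+6t_i)\big]^{-1/2}\le1, \tag{7.4}
$$

because $(1-2t)(1+6t)=1+4t(1-3t)$.

Apply Hölder's inequality to the two versions of (7.3) and to (7.4), with weights $\frac14,\frac14,\frac12$. The resulting exponent is

$$
\tfrac14\big[G(u^+,y^-)+G(u^-,y^+)\big]+\tfrac a2\|D\Pi z'\|^2-\tfrac{3a}2\|u\|^2 .
$$

It equals the exponent in the statement, since $\|u^+\|^2+\|u^-\|^2=2\|u\|^2+2\|D\Pi z'\|^2$. ∎

### Appendix 3: Proof of Proposition 1

Use the aggregate of Section 3.1 with $\kappa=8\tau^2$ and a different $\Lambda_{jk}$. Put $\lambda=1/(4\tau^2)$, $N=\lambda R^T\mathcal K^TD$, and

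$$
S_\pm=I+2\lambda^2\tau^2D^TD\pm(N+N^T),\qquad
\Lambda_{jk}=\langle u,\mathcal Ky\rangle-\frac1{4\lambda}\log\frac{\det S_+}{\det S_-}.
$$

Let $A_\pm$ be the matrix obtained by stacking $I\pm N$ on top of $N$. Since $N^TN\preceq\lambda^2\tau^2D^TD$, we have $S_\pm\succeq A_\pm^TA_\pm\succ0$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$
\det S_+\det S_-\ge\det(A_+^TA_-)^2=\det(I+N^T-N)^2\ge1,
$$

because $N^T-N$ is skew-symmetric.

The polynomial $\|z\|^2\mp2\lambda\langle u,\mathcal KRz\rangle+2\lambda^2\tau^2\|u\|^2$ in $z$ is non-negative, and its quadratic part has matrix $S_\mp$. Gaussian integration and $\mathcal Ky=\beta+\mathcal KRz$ then give

$$
\mathbb E\exp\big\{\pm\lambda(\Lambda_{jk}-\langle u,\beta\rangle)-\lambda^2\tau^2\|u\|^2\big\}\le(\det S_+\det S_-)^{-1/4}\le1 .
$$

This says $\mathbb Ee^{\Gamma_{jk}}\le1$ with $\kappa=8\tau^2$, $\theta=1/2$ and $b=0$.

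For fixed $k$ put $Z_k=\log\sum_je^{\Gamma_{jk}-L_j}$, so that $\mathbb EZ_k\le0$. Step 2 of Appendix 1 now gives $\|\tilde\beta-\beta\|^2\le\ell_k+\kappa L_k+\kappa Z_k$. Take expectations. ∎

### Appendix 4: Proof of Theorem 2

**Part (i).** Let $t^2=x+2\log M$. We may assume $0<\omega(t)<\infty$ for the upper bound. The set $B-B$ is convex and symmetric, so scaling gives

$$
\|v\|\le\omega(t)\max\{1,\|Xv\|/t\},\qquad v\in B-B. \tag{7.5}
$$

Thus (4.1) holds with $\tau=\omega(t)/t$, and with $\phi=\omega(t)$ on $B-B$ and $\phi=\infty$ elsewhere. Take a constant pilot in $B$ and $L_m=\log M$. On the event $Z\le x$ we have $\rho_m\le120\,\omega(t)^2$.

For the lower bound, take two constant candidates $\beta_1,\beta_2\in B$ with $\|X(\beta_1-\beta_2)\|^2\le x$. A remainder below $\|\beta_1-\beta_2\|^2/4$ would give a test between them with both error probabilities at most $\delta$. Their Kullback–Leibler divergence is at most $x/2$. By the Bretagnolle–Huber inequality the two errors sum to at least $\frac12e^{-x/2}>2\delta$, a contradiction.

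**Part (ii).** Translate so that $B$ is star-shaped about $0$. Call $s>0$ *separating* if, for every unit $e$ and every threshold $a$, the hypotheses

$$
\{\beta\in B:\langle e,\beta\rangle\le a-s\}\qquad\text{and}\qquad\{\beta\in B:\langle e,\beta\rangle\ge a+s\}
$$

can be tested from $y$ with both errors at most $\delta$.

Every $s>r(B,\delta)$ is separating. So is every $s>\sqrt{\mathcal P_{\rm conv}}$. Indeed, a convex aggregate of the two constants $(a\pm s)e$ has excess loss at least $s^2$ whenever it falls on the wrong side of $ae$.

It remains to show that a separating $s$ gives $r(B,\delta)\le33s$, and gives (F) on $B$ with $b=Cs$ and $\tau^2=Cs^2/x$. Theorem 1 then completes the proof. We use bisection, as in Donoho and Liu [9].

*Amplifying the tests.* Draw independent $g_1,\dots,g_k\sim N(0,2kI_n)$, with average $\bar g$. The vectors $(y'+g_l-\bar g)/\sqrt{2k}$ are $k$ independent observations of (1.1) with parameter $\beta/\sqrt{2k}\in B$. A majority vote tests any threshold with margin $s\sqrt{2k}$ and error at most $2^k\delta^{k/2}\le\delta^{k/4}$. Taking $k=4^i$ gives *level-$i$ tests*, with margin $s_i=2^i\sqrt2\,s$ and error at most $e^{-4^ix/4}$.

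*The search.* A level-$i$ interval is $[a-4s_i,a+4s_i]$ with $a\in4s_i\mathbb Z$. Start from one centred at $0$ that contains all possible values of $\langle e,\beta\rangle$. At level $i$, run the level-$i$ tests at the thresholds $a\pm s_i$. Move to the level-$(i-1)$ interval whose centre is

- $a+2s_i$, if the upper test answers "above";
- otherwise $a-2s_i$, if the lower test answers "below";
- otherwise $a$.

After level $0$, output the centre. The intervals are nested, and a step keeps $\langle e,\beta\rangle$ inside unless one of its two tests errs.

At most three intervals of each level contain $\langle e,\beta\rangle$, so at most six fixed tests matter at each level. Since $e^{-x/4}\le1/2$, the error $\varepsilon$ of the output satisfies

$$
\mathbb P(|\varepsilon|>4s_i)\le6\sum_{l\ge i}e^{-4^lx/4}\le12\,e^{-4^ix/4},\qquad i\ge0 .
$$

To ensure measurability in $e$, first round $e$ to a finite net of the sphere, fine enough to change $\langle e,\beta\rangle$ by at most $s$ on $B$. For $t\ge4s_0$, choose $i$ with $4s_i\le t<8s_i$. This gives

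$$
\mathbb P(|\varepsilon|>s+t)\le12\exp\{-xt^2/(512s^2)\}.
$$

At $t=32s$ the right side is $12\delta^2\le\delta$. As $y'$ can be simulated from $y$, we get $r(B,\delta)\le33s$.

The same tail bound shows that $(|\varepsilon|-s-4s_0)_+$ has sub-Gaussian norm at most $Cs/\sqrt x$. Centring it gives $\mathbb Ee^{|\lambda\varepsilon|}\le\exp(C|\lambda|s+C\lambda^2s^2/x)$. By Jensen's inequality this persists after averaging the output over the auxiliary randomness given $y'$. This is (F). ∎

### Appendix 5: Proof of Theorem 3

For the lower bound, take the atoms of a prior as constant candidates.

For the upper bound, assume $B\ne\{0\}$. A two-point prior and the Bretagnolle–Huber inequality give $0<\omega(1)^2\le C\mathcal R_2\le C\mathcal R_M$. If $M<32$, Theorem 1 and Proposition 2 with $\tau=b=\omega(1)$ finish the proof. Otherwise put

$$
N=\lfloor M/2\rfloor,\qquad t^2=\tfrac12\log N,\qquad \epsilon^2=9\mathcal R_M .
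$$

**Step 1: a stability inequality.** Suppose $B_t=\{v\in B:\|Xv\|\le t\}$ contained $N$ points at mutual distances above $\epsilon$. Under the uniform prior on them, the mutual information with $y$ is at most $t^2/2$. Fano's inequality gives an error probability of at least $1/2$. The Bayes risk is then at least $\epsilon^2/8>\mathcal R_M$, which is impossible.

So $B_t$ has an $\epsilon$-net of at most $N$ points. Normalizing them gives unit vectors $e_1,\dots,e_N$ such that $\|v\|\le|v|_*+2\epsilon$ on $B_t$, where $|v|_*=\max_j|\langle e_j,v\rangle|$. For $v\in2B$, apply this to $v/\max\{2,\|Xv\|/t\}$ to get

$$
\|v\|\le(2\epsilon/t)\|Xv\|+|v|_*+4\epsilon .
$$

Use Proposition 2 with $\phi=|\cdot|_*+4\epsilon$ on $2B$ and $\phi=\infty$ elsewhere. For any pilot with values in $B$, Theorem 1 gives

$$
\mathcal P_{\rm risk}\le C\mathcal R_M+C\sup_{\beta\in B}\mathbb E|\beta_0(y')-\beta|_*^2 . \tag{7.6}
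$$

**Step 2: the pilot.** We use a variant of the polyhedral estimate of [13]. Let $\sigma_B$ be the support function of $B$. For $h=(h_1,\dots,h_N)\in(\mathbb R^n)^N$ put

$$
F_h(w)=\max_j\big\{|\langle h_j,w\rangle|+\sigma_B(e_j-X^Th_j)\big\},\qquad W=\inf_h\mathbb EF_h(z).
$$

The function $F_h$ is convex and even, and $|v|_*\le F_h(Xv)$ on $B$.

Write $y'=X\beta+\sqrt2z$, and let $\beta_0$ minimize $F_h((y'-X\beta_0)/\sqrt2)$ over $B$. The vector $v=(\beta_0-\beta)/(2\sqrt2)$ lies in $B$, and $Xv=\frac12\{z-(y'-X\beta_0)/\sqrt2\}$. Hence $|v|_*\le F_h(z)$.

The Lipschitz constant of $F_h$ is at most $\max_j\|h_j\|\le\sqrt{\pi/2}\,\mathbb EF_h(z)$. The Gaussian Poincaré inequality gives $\mathbb EF_h(z)^2\le(1+\pi/2)(\mathbb EF_h(z))^2$. With (7.6), this yields $\mathcal P_{\rm risk}\le C\mathcal R_M+CW^2$.

**Step 3: duality.** Call a pair of random vectors $(V,g)$ *admissible* if $V$ takes at most $M$ values in $B$, $g\sim N(0,I_n)$, and $\mathbb E[g\mid V]=XV$. We construct one with $W\le\mathbb E\|V\|$.

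Consider functions $q_j^\pm(z)\ge0$ with $\sum_j(q_j^++q_j^-)=1$, and vectors $\gamma_j\in\pi_jB$, where $\pi_j=\mathbb E(q_j^++q_j^-)$. These form a convex, weakly compact subset of a Hilbert space, and

$$
\mathbb EF_h(z)=\max_{q,\gamma}\sum_j\Big\{\big\langle h_j,\ \mathbb E[(q_j^+-q_j^-)z]-X\gamma_j\big\rangle+\langle e_j,\gamma_j\rangle\Big\}.
$$

By the minimax theorem, some $(q,\gamma)$ satisfies $\mathbb E[(q_j^+-q_j^-)z]=X\gamma_j$ for all $j$, and $W=\sum_j\langle e_j,\gamma_j\rangle$.

Given $z$, draw $(J,\eta)=(j,\pm1)$ with probability $q_j^\pm(z)$. Let $\zeta$ be an independent random sign, and put $g=\zeta z$ and $V=\zeta\eta\,\gamma_J/\pi_J$. The sign $\zeta\eta$ is independent of $(J,\eta,z)$. Therefore

$$
\mathbb E[g\mid J,\zeta\eta]=\zeta\eta\,\mathbb E[\eta z\mid J]=XV .
$$

So $(V,g)$ is admissible, and $W\le\sum_j\|\gamma_j\|=\mathbb E\|V\|$.

**Step 4: halving the energy.** A law with mean $\mu$ has Kullback–Leibler divergence at least $\|\mu\|^2/2$ from $N(0,I_n)$. Writing $I(\cdot\,;\cdot)$ for mutual information, every admissible pair thus satisfies

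$$
\mathbb E\|XV\|^2\le2I(g;V)\le2\log M. \tag{7.7}
$$

Let $Y=XV/\sqrt2+g'$, with $g'$ an independent standard Gaussian vector. Draw $V^*$ from the posterior law of $V$ given $Y$, so that $g\to V\to Y\to V^*$ is a Markov chain. Put $V'=\mathbb E[V\mid V^*]$.

Then $V'$ takes at most $M$ values in $B$, and $\mathbb E[g\mid V^*]=XV'$. So $(V',g)$ is admissible. By (7.7) and the data processing inequality,

$$
\mathbb E\|XV'\|^2\le2I(V;Y)\le\tfrac12\mathbb E\|XV\|^2 .
$$

Moreover,

$$
\mathbb E\|V\|^2-\mathbb E\|V'\|^2=\mathbb E\|V-V'\|^2\le\mathbb E\|V-V^*\|^2=2\,\mathbb E\big\|V-\mathbb E[V\mid Y]\big\|^2\le4\mathcal R_M,
$$

because the law of $V/\sqrt2$ is a prior on $B$ with at most $M$ atoms.

After $k=\lceil\log_2(2\log M)\rceil$ repetitions we reach a vector $V''$ with $\mathbb E\|XV''\|^2\le1$. By (7.5) with $t=1$, $\mathbb E\|V''\|^2\le2\omega(1)^2$. Hence

$$
W^2\le4k\mathcal R_M+2\omega(1)^2\le C\mathcal R_M\log\log(8M).\qquad∎
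$$
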